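# A Simpler Analysis of Optimal Multiclass Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniely and Shalev-Shwartz (2014) proved that the one-inclusion algorithm is an optimal transductive learner, up to a factor of 2, for every hypothesis class over every label space. Existing proofs either solve the finite case and then extend it by compactness, or appeal to the infinite marriage theorem. We give a proof with a single step. The learner concedes in advance a maximal set of mistakes that it can afford, and maximality leaves it at most one candidate answer to each query. The only tool is Zorn's lemma. We also give short proofs of the two accompanying theorems: proper learners can be far from optimal, and the one-inclusion algorithm with validation is nearly optimal in the PAC model.

## 1 Introduction

In multiclass classification, a learner predicts labels from a set $\mathcal Y$ that may be huge or infinite. Two basic questions about a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ are:

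1. How small an error can be guaranteed from $m$ examples?
2. Which learning rule guarantees it?

Daniely and Shalev-Shwartz (2014), henceforth DS, showed that such a rule must sometimes leave the class. Their main theorem (Theorem 2 there and below) answers both questions in the transductive model. The best error rate lies between $\mu_{\mathcal H}(m)/2m$ and $\mu_{\mathcal H}(m)/m$, where $\mu_{\mathcal H}(m)$ is a maximal average degree. The upper bound is attained by the one-inclusion algorithm of Rubinstein et al. (2006), which extends that of Haussler et al. (1994).

The lower bound is a short count. The work lies in the upper bound, which asks for an orientation of a possibly infinite hypergraph with small out-degrees. DS orient finite hypergraphs by induction, removing a vertex of small degree, and refer to compactness for the rest. That second stage needs care, because an edge can be infinite, and then "this edge has a head" is not a finite constraint. Brukhim et al. (2022, Appendix B) carry it out using a compact space of partial orientations. The same two stages recur in Charikar and Pabbaraju (2023) and Pabbaraju (2026). A different route, due to Asilis et al. (2024a), applies Hall's theorem for infinite graphs and even determines the error rate exactly. Asilis et al. (2024b) prove a general reduction to the finite case by Zorn's lemma.

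We construct the orientation directly. There is no finite case, no induction, no extension step and no matching theorem. The plan is borrowed from Rado's (1967) proof of Hall's theorem: take an extremal object that preserves a condition on finite sets, and merge two obstructions to improving it. Rado merges obstructions by a count over their union and intersection. We use a condition for which *the union is itself an obstruction*, so nothing has to be counted. We have not found this argument in the literature. For finite label spaces the induction of DS is about as short as our proof, so the saving concerns the theorem in its stated generality.

We also shorten the proofs of the two theorems that DS place around the main one. For proper learning, a different class removes the need for a Chernoff bound. For the PAC model, we verify the hypothesis of the orientation lemma directly, which removes a round of amplification and a factor of $\log(1/\epsilon)$. Only the short derivation is claimed there, since the optimal PAC rate is now known by deeper methods (Aden-Ali et al., 2023; Hanneke et al., 2024; Pabbaraju, 2026). We do not revisit the results of DS on linear classes.

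**Basic definitions:** The sets $\mathcal X$ and $\mathcal Y$ are arbitrary, $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is nonempty, and $[m]=\{1,\dots,m\}$. A learner receives i.i.d. points from a distribution $\mathcal D$ on $\mathcal X$, labelled by a target $h^*\in\mathcal H$. It returns a function $h:\mathcal X\to\mathcal Y$, whose *error* is $\Pr_{x\sim\mathcal D}[h(x)\ne h^*(x)]$. The learner is *proper* if its output always lies in $\mathcal H$.

The *sample complexity* $m_{\mathcal A}(\epsilon,\delta)$ of a learner $\mathcal A$ is the least sample size from which on, for all $\mathcal D$ and $h^*$, the error exceeds $\epsilon$ with probability at most $\delta$. Its minimum over all learners is $m_{\mathrm{PAC}}(\epsilon,\delta)$. Our lower bounds allow randomized learners, and the learners we construct are deterministic. The PAC statements carry the usual measurability assumptions. Theorem 2 needs none.

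## 2 Proper learners can be far from optimal

We begin with the theorem that explains why one has to look beyond empirical risk minimization. Section 3 does not depend on it.

**Theorem 1 (DS).** *For every $1\le d\le\infty$ there is a class $\mathcal H_d$ with $2^d+1$ labels (countably many if $d=\infty$) such that, for $0<\epsilon\le\frac1{16}$ and $0<\delta\le\frac14$:*

- *$m_{\mathrm{PAC}}(\epsilon,\delta)\le\lceil\ln(1/\delta)/\epsilon\rceil$.*
- *Every proper learner $\mathcal A$ has $m_{\mathcal A}(\epsilon,\delta)\ge\frac{d+\ln(1/\delta)}{64\epsilon}$.*

*In particular, $\mathcal H_\infty$ can be learnt, but not properly.*

Let $\mathcal X=\{x_0\}\cup([d]\times\{0,1\})$ and $\mathcal Y=\{0,1\}^d\cup\{*\}$. The class has one hypothesis for each $b\in\{0,1\}^d$:

$$
h_b(x_0)=*,\qquad h_b(j,a)=\begin{cases}* & a=b_j,\\ b& a\ne b_j.\end{cases}
$$

Any label other than $*$ names the target, so improper learning is easy. This device comes from Daniely et al. (2011), and DS use it too.

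Now suppose that the distribution is supported on $x_0$ and the points $(j,b_j)$. All labels are $*$, but a proper learner must still commit to some $h_c$, and $h_c$ errs at $(j,b_j)$ exactly when $c_j\ne b_j$. The learner therefore has to recover an arbitrary $d$-bit string from random coordinates. This is the classical hard problem of Ehrenfeucht et al. (1989), and Appendix A.1 gives the calculation. A reduction in a similar spirit, from a different problem, appears in Asilis et al. (2025).

## 3 An optimal learner for arbitrary label spaces

In the *transductive* model, an adversary fixes $S=(x_1,\dots,x_m)\in\mathcal X^m$, with repetitions allowed, and a target $h^*\in\mathcal H$. A position $i\in[m]$ is drawn uniformly. The learner is shown $S$, $i$ and the labels at all other positions, and it guesses $h^*(x_i)$. Its *error rate* $\epsilon_{\mathcal A}(m)$ is the supremum, over $S$ and $h^*$, of the probability of a wrong guess. Put $\epsilon_{\mathcal H}(m)=\inf_{\mathcal A}\epsilon_{\mathcal A}(m)$.

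### 3.1 The one-inclusion algorithm

Fix $S$ and let $V=\mathcal H|_S\subseteq\mathcal Y^m$. Call $u,v\in V$ *$i$-neighbours* if they differ at position $i$ and nowhere else. The *one-inclusion hypergraph* has vertex set $V$. Its *edges in direction $i$* are the classes of vertices that agree outside position $i$. Thus each vertex lies in one edge per direction, and what the learner sees is precisely an edge.

An *orientation* chooses a *head* in every edge. The *out-degree* of $v$ is the number of its edges whose head is not $v$. If the learner answers according to the head and the target is $v$, then the number of positions on which it errs is the out-degree of $v$.

The *one-inclusion algorithm* answers according to an orientation whose maximal out-degree is as small as possible. Such an orientation exists because out-degrees lie in $\{0,\dots,m\}$.

### 3.2 Analysis

For a finite set $U\subseteq V$, let

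$$
B(U)=\{(v,i)\in U\times[m] : v\text{ has an }i\text{-neighbour in }U\}.
$$

The *load* of $v$ in a set $P\subseteq V\times[m]$ is the number of positions $i$ with $(v,i)\in P$. The *degree of $v$ in $U$* is its load in $B(U)$. The maximal average degree is

$$
\mu_{\mathcal H}(m)=\sup\left\{\frac{|B(U)|}{|U|} \;:\; S\in\mathcal X^m,\ U\subseteq\mathcal H|_S\text{ finite and nonempty}\right\}.
$$

This is the quantity of DS, who count the maximal traces $e\cap U$ of size at least 2 that contain $v$. Indeed, two vertices share at most one edge, so these traces correspond exactly to the directions in which $v$ has a neighbour in $U$.

**Theorem 2 (DS).** *For every class $\mathcal H$ and every $m\ge1$,*

$$
\frac12\cdot\frac{\mu_{\mathcal H}(m)}{m}\;\le\;\epsilon_{\mathcal H}(m)\;\le\;\frac{\mu_{\mathcal H}(m)}{m},
$$

*and the one-inclusion algorithm satisfies the upper bound.*

The upper bound rests on the following lemma, whose proof is our main contribution. The set $F$ in the proof lists the pairs (target, hidden position) on which the learner concedes a mistake.

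**Lemma 3.** *Let $V\subseteq\mathcal Y^m$ have any cardinality, and let $k\ge0$. Suppose that every finite nonempty $U\subseteq V$ has a vertex of degree at most $k$ in $U$. Then some orientation has all out-degrees at most $k$.*

**Proof.** Say that a finite nonempty $U\subseteq V$ *blocks* a set $F\subseteq V\times[m]$ if every vertex of $U$ has load greater than $k$ in $F\cup B(U)$. By assumption, nothing blocks $\emptyset$. Whether $U$ blocks $F$ depends only on the finite set $F\cap(U\times[m])$, so the union of a chain of unblocked sets is unblocked. By Zorn's lemma there is a maximal unblocked set $F$. No singleton blocks it, so every vertex has load at most $k$ in $F$.

We claim that *if $u$ and $v$ are $i$-neighbours, then $F$ contains $(u,i)$ or $(v,i)$.* Otherwise, by maximality, some $U$ blocks $F\cup\{(u,i)\}$ and some $U'$ blocks $F\cup\{(v,i)\}$. Neither blocks $F$, so $u\in U$ and $v\in U'$. Hence

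$$
B(U\cup U')\supseteq B(U)\cup B(U')\cup\{(u,i),(v,i)\}.
$$

So $U\cup U'$ blocks $F$, a contradiction.

By the claim, an edge in direction $i$ has at most one vertex $v$ with $(v,i)\notin F$. Make that vertex the head, or choose any head if there is no such vertex. The out-degree of each vertex is then at most its load in $F$. ∎

**Proof of Theorem 2.** Every finite nonempty $U\subseteq\mathcal H|_S$ has a vertex of at most average degree. So Lemma 3 applies with $k=\mu_{\mathcal H}(m)$ and gives the upper bound.

The lower bound is the argument of DS, written as a count as in Brukhim et al. (2022). Fix $S$, a finite nonempty $U\subseteq\mathcal H|_S$ and a learner $\mathcal A$. Let $p(v,i)$ be the probability that $\mathcal A$ errs when the target is $v$ and position $i$ is hidden. Suppose that an edge meets $U$ in $t\ge2$ vertices. These give the learner the same input and require different answers, so their error probabilities sum to at least $t-1\ge t/2$. Summing over such edges gives

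$$
\sum_{(v,i)\in B(U)}p(v,i)\;\ge\;\frac{|B(U)|}{2}.\tag{1}
$$

The left side is at most $|U|\cdot m\,\epsilon_{\mathcal A}(m)$. Divide by $m|U|$ and take the supremum over $S$ and $U$. ∎

**Remark.** If $V$ is countable, Lemma 3 does not need Zorn's lemma. Go through the pairs $(v,i)$ once, in any order, and add each pair that leaves $F$ unblocked.

Removing vertices of small degree can fail already for countable $V$, as the tree class of Brukhim et al. (2022) shows. Start from $(0,\dots,0)$ and give every word $m$ children, the $i$-th obtained by writing a new label at position $i$. In any finite set, a deepest word has degree at most 1, so Lemma 3 applies with $k=1$. Yet every word has neighbours in all $m$ directions, so for $m\ge2$ there is no first vertex to remove.

### 3.3 From transductive to PAC optimality

The one-inclusion algorithm defines a PAC learner $\mathcal I$. To label a point $x$, it sorts $x$ together with the training points, in a fixed linear order of $\mathcal X$, and treats the position of $x$ as hidden.

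Following DS, let $\overline{\mathcal I}$ be its validated version. Given $M$ examples, put $r=\lceil\log_2(1/\delta)\rceil$ and run $\mathcal I$ on $r$ disjoint parts of size $\lfloor M/2r\rfloor$. Return the candidate with the fewest mistakes on the remaining examples.

**Theorem 4.** *For every class $\mathcal H$ and all $\epsilon,\delta\in(0,1)$,*

$$
m_{\overline{\mathcal I}}(\epsilon,\delta)\le 8\,\lceil\log_2(1/\delta)\rceil\cdot m_{\mathrm{PAC}}\!\left(\tfrac{\epsilon}{128},\tfrac14\right).
$$

For $\delta\le\frac14$, the last factor is at most $m_{\mathrm{PAC}}(\epsilon/128,\delta)$. This gives the PAC theorem of DS without its factor of $\log(1/\epsilon)$. The main step is the next lemma. What remains is the leave-one-out and validation argument of Haussler et al. (1994), given in Appendix A.2.

**Lemma 5.** *Let $\eta>0$, let $n=m_{\mathrm{PAC}}(\eta,\frac14)$, and let $m\ge4n$ be a positive integer. Then the one-inclusion algorithm has error rate at most $8\eta$ on $m$ points.*

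**Proof.** By Lemma 3, it suffices to rule out $S\in\mathcal X^m$ and a finite nonempty $U\subseteq\mathcal H|_S$ in which all degrees exceed $8\eta m$. Suppose that they exist. Draw $(v,i)$ uniformly from $B(U)$, and independently draw $n$ i.i.d. uniform positions from $[m]$. Run an optimal PAC learner on the corresponding points, labelled by $v$, and call its output $g$.

With probability at least $1-n/m\ge\frac34$, position $i$ is not drawn. This event is independent of $(v,i)$. Conditioned on it, $g(x_i)$ is a randomized transductive guess. Hence (1) gives $\Pr[g(x_i)\ne v_i]\ge\frac38$.

Now condition on $v$ instead. With probability at least $\frac34$, the function $g$ errs on at most $\eta m$ positions. The position $i$ is independent of $g$ and uniform on more than $8\eta m$ positions. Hence $\Pr[g(x_i)\ne v_i]\le\frac14+\frac34\cdot\frac18<\frac38$, a contradiction. ∎

## Appendix A. Proofs

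### A.1 Proof of Theorem 1

For the first part, return $h_b$ if a label $b\ne*$ appears, and return the constant function $*$ otherwise. The error exceeds $\epsilon$ only if the set $\{x:h^*(x)\ne*\}$ has mass above $\epsilon$ and all $n$ examples miss it. This has probability at most $e^{-\epsilon n}$.

For the second part, let $d$ be finite and suppose that a proper learner succeeds with $n$ examples. Draw the target string $b$ uniformly. To generate an example, pick each index $j$ with probability $8\epsilon/d$ and present $(j,b_j)$. With the remaining probability $1-8\epsilon$, present $x_0$. Let $h_c$ be the output, and let $\Delta$ be the fraction of coordinates on which $b$ and $c$ differ. The error is $8\epsilon\Delta$, so $\Pr[\Delta>\frac18]\le\delta$.

Given that index $j$ is never picked, $b_j$ is uniform and independent of $c$. Therefore

$$
\frac12\left(1-\frac{8\epsilon n}{d}\right)\le\mathbb E\Delta\le\frac18+\delta\le\frac38,
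$$

which gives $n\ge d/(32\epsilon)$.

Given that no index is picked, all of $b$ is uniform and independent of $c$, so $\Delta\ge\frac12$ with probability at least $\frac12$. Hence $\delta\ge\frac12(1-8\epsilon)^n\ge\frac12e^{-16\epsilon n}$. Since $\delta\le\frac14$, this gives $n\ge\ln(1/\delta)/(32\epsilon)$. Averaging the two bounds proves the claim.

For $d=\infty$, use the infinite bit strings with finitely many ones. The first part is unchanged. The second argument applies to any finite number of initial coordinates, with the other bits of $b$ set to zero, so no finite $n$ suffices. ∎

### A.2 Proof of Theorem 4

Put $\eta=\epsilon/128$ and $n=m_{\mathrm{PAC}}(\eta,\frac14)$. We may assume that $n<\infty$ and $|\mathcal H|\ge2$. Then $n\ge1$, as one sees from a point mass on which two hypotheses differ. Given at least $8rn$ examples, each part has size $\ell\ge4n$.

If no two distinct hypotheses agree anywhere, one example determines the target and every candidate is exact. Otherwise, some two hypotheses agree at a point $x$ and differ at a point $x'$. Put mass $2\eta$ on $x'$ and the rest on $x$. For one of these two targets, a learner with $n$ examples errs at $x'$ with probability at least $\frac12(1-2\eta n)$. Hence $n\ge1/(4\eta)$, and in particular $\ell\ge8/\epsilon$.

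The $\ell$ training points and a test point are exchangeable. So the expected error of a candidate is at most the transductive error rate on $\ell+1$ points. Ties in the sorting are harmless, because a repeated point is always predicted correctly. By Lemma 5, the expected error is at most $8\eta=\epsilon/16$. By Markov's inequality and independence, some candidate $g$ has error at most $\epsilon/4$, except with probability at most $4^{-r}$.

Fix such a $g$, and any candidate $h$ with error above $\epsilon$. Let $Z_g$ and $Z_h$ count their mistakes on the $N\ge r\ell\ge8r/\epsilon$ validation examples. Since $2^{a-b}\le1+a-\frac b2$ for $a,b\in\{0,1\}$,

$$
\Pr[Z_h\le Z_g]\le\mathbb E\,2^{Z_g-Z_h}\le\left(1+\frac\epsilon4-\frac\epsilon2\right)^N\le e^{-2r}\le4^{-r}.
$$

By a union bound, $\overline{\mathcal I}$ fails with probability at most $(r+1)4^{-r}\le2^{-r}\le\delta$. ∎
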